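# Minimax Kernel Regression under Target Shift without Weights, Overlap or Test Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under target shift, weighted least squares is in general biased unless the weights are correct, and its guarantees deteriorate as the weights grow. We show that neither limitation is intrinsic to the standard regression model, in which the test label is a function of the input plus independent noise. The noise density is unknown and analytic. The training label distribution is unknown and need only have a density bounded below on some interval, however short. Under the usual source and capacity conditions, we estimate the test regression function up to an additive constant at the no-shift minimax rate $n^{-r/(2r+s)}$, from the training sample alone, provided the noise is neither Gaussian nor log-gamma. The estimator solves polynomially many convex programs. In general, neither the additive constant nor the two exceptions can be avoided. With $k\le n$ labeled test points and sub-exponential noise both disappear, and the minimax rate is $n^{-r/(2r+s)}+k^{-1/2}$. The main tool is a Lipschitz stability theorem: the regression functions compatible with the training distribution form a set of dimension at most two.

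## 1 Introduction

Training sets are often assembled by looking at the label. Clinical studies recruit by outcome, sky surveys miss faint objects, and income panels drop households above a threshold. Such selection changes the label marginal and preserves the law of the input given the label. It is therefore a *target shift*, with the population as the test distribution.

The usual remedy is importance weighting. Gogolashvili (2022) showed that kernel ridge regression with exact weights bounded by $W$ converges at the rate $(W/n)^{r/(2r+s)}$, and that this rate is optimal in the worst case. That paper also showed that incorrect weights leave a bias which no increase in model capacity removes, and concluded that accurate weights are indispensable. For continuous labels this is a demanding requirement. The weights solve an ill-posed equation involving the test inputs, and they do not exist if some labels are never sampled.

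We ask three questions about regression with independent additive noise: (i) how fast the test regression function can be learned from the training sample alone; (ii) how much of the bias is really irreducible; and (iii) how much test data is needed to remove what remains.

1. **The no-shift rate without weights, overlap or test data.** Unless the noise is Gaussian or log-gamma, we attain the rate $n^{-r/(2r+s)}$ up to an additive constant. There is no logarithmic loss and no dependence on $W$, which may be infinite. For symmetric noise, such as logistic or Student noise, the constant is also recovered when the training labels cover a wide enough interval.

2. **Lipschitz stability.** The regression functions that fit the training odds ratios to accuracy $\epsilon$ can be covered by $O(\epsilon^{-2})$ balls of radius $O(\epsilon)$. Outside the two exceptional families, each of them is within $O(\epsilon)$ of the true function plus a constant.

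3. **Test data at a parametric price.** With $k$ labeled test points the rate is $n^{-r/(2r+s)}+k^{-1/2}$, for Gaussian and log-gamma noise as well. Up to the additive constant, $o(n)$ unlabeled test inputs suffice.

4. **Matching lower bounds.** Both terms of this rate are necessary, and so are the two exceptions.

The analysis starts from the odds ratio of two training examples, which does not involve the weights. It still involves the unknown noise density. We eliminate that density by comparing three inputs and using the fact that translations commute. The estimator runs unweighted kernel regression through a one-dimensional link function and selects the link by its odds ratios. The stability theorem controls both its error and the size of the search.

**Related work.** Under covariate shift with bounded density ratio, well-specified kernel ridge regression needs no weights (Ma et al., 2023; Gogolashvili et al., 2023). For continuous target shift, Zhang et al. (2013) and Kim et al. (2024) estimate the weights from test inputs. Liu and Guo (2026) prove end-to-end rates for this approach. They recover the no-shift rate when the weights satisfy a source condition and enough data are available to estimate them. These papers do not assume independent noise. We assume it, and in exchange need neither test inputs nor the existence of weights.

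The closest work is Zhang et al. (2016), who study additive noise models under outcome-dependent selection. They give conditions under which the model is largely identifiable and propose estimators. The idea that independent noise reveals the selection is theirs, and we do not claim qualitative identifiability as new. Our contributions are stability, optimal rates and the algorithm. To our knowledge, no rate was known when the regression function, the noise and the selection are all nonparametric. Rates are known for a linear index under response-biased sampling (Chen et al., 2014), for truncation at a known point (Lewbel and Linton, 2002), and for linear regression with Gaussian noise truncated to an unknown union of intervals (Kouridakis et al., 2026).

Several ingredients are classical. Pairwise conditioning goes back to Kalbfleisch (1978) and Liang and Qin (2000), and the convex loss attached to a link to Auer et al. (1995). The two exceptional families are the location families that are also one-parameter exponential families (Ferguson, 1962). Our three-point identity is a relative of the hexagon condition of web geometry (Blaschke and Bol, 1938).

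**Organization.** Section 2 gives the model and assumptions, and Section 3 the estimator with its upper and lower bounds. Section 4 contains the stability theorem, and Section 5 treats test data. Proofs are in the appendix.

## 2 Problem Setup and Preliminaries

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $X$ with a measurable kernel satisfying $K(x,x)\le1$. Under the test distribution $\rho^{\rm te}$,
$$y=f_*(x)+\xi ,$$
where $\xi$ is centered, independent of $x$, and has a positive continuous density $g$. Put $\ell_*=\log g$. The test label density is $q(y)=\int g(y-f_*(x))\,d\rho^{\rm te}_X(x)$. We observe $n\ge 2$ independent samples from
$$\rho^{\rm tr}(dx,dy)=\frac{g(y-f_*(x))}{q(y)}\,\rho^{\rm te}_X(dx)\,\rho^{\rm tr}_Y(dy).\tag{1}$$
This is the target shift of $\rho^{\rm te}$ with label marginal $\rho^{\rm tr}_Y$. All of $f_*$, $g$, $\rho^{\rm te}_X$ and $\rho^{\rm tr}_Y$ are unknown.

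We write $\|\cdot\|$ for the norm of $L^2(\rho^{\rm te}_X)$ and $T=\int K_x\otimes K_x\,d\rho^{\rm te}_X$. For an interval $A$, let $[h]_A=\min_{b\in\mathbb R}\|h-b\|_{L^2(A)}$, with Lebesgue measure on $A$.

**Assumption 1 (Source Condition).** For some $r\in[1/2,1]$ we have $f_*=T^{r-1/2}h_*$ with $\|h_*\|_{\mathcal H}\le R$.

**Assumption 2 (Effective Dimension).** For some $s\in(0,1]$ and all $\lambda\in(0,1]$ we have $\mathcal N(\lambda):=\operatorname{Tr}[T(T+\lambda)^{-1}]\le E_s^2\lambda^{-s}$.

These are the conditions of Caponnetto and De Vito (2007) and Gogolashvili (2022) in the well-specified case. The first implies $|f_*|\le R$. The remaining assumptions involve a constant $B\ge1$, and they weaken as $B$ grows.

**Assumption 3 (Label Window).** There is a known compact interval $I$ of positive length such that $\rho^{\rm tr}_Y(A)\ge|A|/B$ for all Borel $A\subset I$.

The window can be short and can lie anywhere. The training labels may have atoms or a rough density, and may never leave $I$. Let $I_0$ be the middle half of $I$, and let $J=I+[-R,R]$.

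**Assumption 4 (Connected Range).** Under $\rho^{\rm te}_X$, the law of $f_*(x)$ is supported on an interval $U$ of length at least $1/B$. Every subinterval of $U$ of length at least $t$ has mass at least $\omega(t)>0$.

Such a function $\omega$ exists whenever the support is a nondegenerate interval. This covers every continuous nonconstant $f_*$ on a connected input support.

The training conditional law of $y$ depends on $x$ only through $f_*(x)$. For a polynomial $\varphi$ we therefore have $\mathbb E_{\rm tr}[\varphi(y)\mid x,\,y\in I]=F_\varphi(f_*(x))$, where the *link* is
$$F_\varphi(u)=\frac{\int_I\varphi(y)\,g(y-u)\,q(y)^{-1}\,d\rho^{\rm tr}_Y(y)}{\int_I g(y-u)\,q(y)^{-1}\,d\rho^{\rm tr}_Y(y)}.\tag{2}$$
Let $\Phi$ be the finite set of integer polynomials whose degree and absolute coefficients are at most $B$.

**Assumption 5 (Regular Noise).**

- (a) $\sup_J|\ell_*^{(j)}|\le B^{j+1}j!$ for all $j\ge0$.
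- (b) $[\ell_*(\cdot-u)-\ell_*(\cdot-v)]_{I_0}\ge|u-v|/B$ for all $u,v\in[-R,R]$.
- (c) For some $\varphi_*\in\Phi$, the link $F_*:=F_{\varphi_*}$ satisfies $F_*'\ge1/B$ on $[-R,R]$.

Whether test data are needed is decided by the *curvature*
$$\Delta(\ell)=\min_{|u|\le R}\ \min_{\alpha^2+\beta^2=1}\|\alpha\,\ell''(\cdot-u)+\beta\,\ell'''(\cdot-u)\|_{L^2(I_0)}.$$
For symmetric noise we also use the condition
$$[\ell_*'-\ell_*'(\cdot-t)]_{[-1,1]}\ge\Delta_0|t|\qquad\text{for }|t|\le4R.\tag{3}$$
We call $\xi$ *log-gamma* if $e^{\gamma\xi}$ is gamma distributed for some $\gamma\ne0$; Gumbel noise is an example. We write $\bar\ell$ for the antiderivative of $\ell$ that vanishes at the left end of $J$.

**Proposition 1 (Analytic Noise).** *Let Assumptions 1 and 3 hold, and let $g$ be positive and real analytic on $\mathbb R$. Then Assumption 5 holds for all large $B$, and $\Delta(\bar\ell_*)>0$. Moreover, $\Delta(\ell_*)>0$ if and only if the noise is neither Gaussian nor log-gamma. If $\ell_*''$ is not periodic, then (3) holds for some $\Delta_0>0$.*

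Thus Assumption 5 covers logistic and Student noise, finite Gaussian mixtures, and any noise with an independent Gaussian component.

Throughout, $c$ and $C$ are positive constants depending only on $r,s,R,E_s,I,B,\omega$, and on $\Delta_0$ in statements that mention it. For $\delta\in(0,1)$ put
$$L_\delta=\log(2/\delta),\qquad \epsilon_n=(L_\delta/n)^{r/(2r+s)}.$$

## 3 Main Results: Learning without Weights

The estimator has tuning constants $A_0$, $A_1$ and $\kappa$, which are fixed in that order in Appendix A.4. Keep the first $3N$ training points with labels in $I$, where $N=\lfloor n|I|/(6B)\rfloor$. Use $N$ of them for fitting. The other $2N$, grouped into $N$ pairs, form the validation sample, with empirical norm $\|\cdot\|_{\rm val}$. Let $\Pi_d$ be the polynomials of degree at most $d=\lceil A_0\log n\rceil$.

**Kernel regression through a link.** Let
$$\mathcal F=\{F\in\Pi_d:\ \|F\|_{H^2(-R,R)}\le A_0,\ \ F'\ge1/(2B)\text{ on }[-R,R]\}.$$
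Extend each $F$ continuously with slope one outside $[-R,R]$. With $\lambda=(A_0L_\delta/n)^{1/(2r+s)}$, minimize the convex functional
$$\frac1N\sum_{i=1}^N\Big(\int_0^{f(x_i)}F(u)\,du-\varphi(y_i)f(x_i)\Big)+\frac\lambda2\|f\|_{\mathcal H}^2\tag{4}$$
over $\mathcal H$. Let $f_{\varphi,F}$ be the minimizer, clipped to $[-R,R]$. When $F$ and $\varphi$ are the identity, this is unweighted kernel ridge regression.

**A score that ignores the shift.** For a pair $(x,y),(x',y')$ put
$$O_{f,\ell}=\ell(y-f(x))+\ell(y'-f(x'))-\ell(y'-f(x))-\ell(y-f(x')).$$
By (1), $O_{f_*,\ell_*}$ is the log odds of the observed pairing against the one with exchanged labels, whatever $\rho^{\rm tr}_Y$ is. Define
$$S(f)=\min_{\ell\in\mathcal L}\ \frac1N\sum_{\text{pairs}}\log\big(1+e^{-O_{f,\ell}}\big).$$
To specify $\mathcal L$, put $\gamma_0=1/(4B|I_0|^{1/2})$. Among the functions satisfying Assumption 5(a,b), fix a finite $\gamma_0$-net $\ell_1,\dots,\ell_Q$ for the seminorm $\sup_J|\ell'|$. Then $\mathcal L$ is the union of the $Q$ convex sets
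$$\{\ell\in\Pi_d:\ \|\ell\|_{C^4(J)}\le25B^5,\ \ \sup\nolimits_J|\ell'-\ell_j'|\le2\gamma_0\},$$
where $\|\ell\|_{C^4(J)}=\max_{i\le4}\sup_J|\ell^{(i)}|$.

**Coarse-to-fine search.** Start from the list $\mathcal C_R=\{0\}$. For $t=R/2,R/4,\dots$, as long as $t\ge\epsilon_n/\kappa^2$, build $\mathcal C_t$ from $\mathcal C_{2t}$ in three steps.

1. *Expand.* For each $f\in\mathcal C_{2t}$ and $\varphi\in\Phi$, let $\hat F\in\mathcal F$ minimize $\|\varphi(y)-F(f(x))\|_{\rm val}$. Give $\Pi_d$ the Euclidean norm
$$|G|_{f,t}^2=t^{-2}\|G\circ f\|_{\rm val}^2+\|G\|^2_{H^2(-R,R)}.$$
In this norm, take a cubic lattice through $\hat F$ with spacing $\kappa^2/\sqrt{d+1}$. Compute $f_{\varphi,F}$ for every lattice point $F\in\mathcal F$ with $|F-\hat F|_{f,t}\le A_1$.
2. *Prune.* Among all functions just computed, keep those whose score is within $\kappa^2t^2$ of the smallest score.
3. *Thin.* Let $\mathcal C_t$ be a maximal subset of them with mutual $\|\cdot\|_{\rm val}$-distances at least $t$.

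The estimator $\hat f$ is any member of the last list. If too few labels fall in $I$, or a list is empty or has more than $n^2$ members, we stop and output $0$.

**Theorem 2 (No-Shift Rate from the Training Sample).** *Let Assumptions 1–5 hold, and let $\Delta(\ell_*)\ge\Delta_0>0$. With probability at least $1-\delta$,*
$$\min_{b\in\mathbb R}\|\hat f-f_*-b\|\le C\Big(\frac{\log(2/\delta)}n\Big)^{\frac r{2r+s}}.\tag{5}$$
*Computing $\hat f$ takes at most $n^C$ convex programs in $O(n)$ variables, and $n^C$ further arithmetic operations and kernel evaluations.*

*Suppose in addition that $g$ is even, (3) holds, and $I$ is a symmetric interval containing $[-3R-1,3R+1]$. If $\mathcal L$ is restricted to even polynomials, then (5) holds with $b=0$.*

The proof is in Appendix A.5. By Proposition 1, the bound (5) applies to every positive analytic noise density outside the two exceptional families. The shift enters only through the window. In particular, the result holds when almost all of the test label mass lies where no training label is ever observed. This does not contradict the lower bound of Gogolashvili (2022), whose hard instances have noise that depends on the input.

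**Theorem 3 (Minimax Lower Bounds).** *Let $r\in[1/2,1]$ and $s\in(0,1)$. There are a kernel and constants with the following properties. Let $\mathcal P$ be the class of problems satisfying Assumptions 1–5, $\Delta(\ell_*)\ge\Delta_0$ and $\mathbb Ee^{|\xi|/B}\le2$. Let $\tilde f$ be any estimator based on $n$ training points and $k$ labeled test points, $0\le k\le n$. Then:*

- *(a) $\sup_{\mathcal P}\mathbb P\big(\min_b\|\tilde f-f_*-b\|\ge c\,n^{-r/(2r+s)}\big)\ge c$.*
- *(b) $\sup_{\mathcal P}\mathbb P\big(\|\tilde f-f_*\|\ge c\,(k+1)^{-1/2}\big)\ge c$.*
- *(c) For every centered Gaussian or log-gamma law there are two problems, the first with that noise, that have the same training distribution and whose regression functions differ by a nonconstant function. Both satisfy Assumptions 1–5 for suitable constants.*

So the rate in (5) is optimal, the additive constant cannot in general be learned without test data, and the curvature condition cannot be dropped. See Appendix A.2.

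## 4 The Remaining Bias: Stability Analysis

Multiplying $\rho^{\rm te}$ by a function $\eta(y)$ and normalizing gives another test distribution compatible with the training data. Its regression function is the induced function $f^\eta$ of Gogolashvili (2022). These functions form an infinite-dimensional family, which is the origin of the irreducible bias. We now show that requiring independent noise leaves at most two dimensions, in a quantitative sense.

Let $\mathcal S(B)$ be the set of $\ell\in C^4(J)$ with $\|\ell\|_{C^4(J)}\le B$ that satisfy the inequality in Assumption 5(b). A *model* is a pair $(f,\ell)$ with $f:X\to[-R,R]$ measurable and $\ell\in\mathcal S(B)$. Its *discrepancy* is given by
$$\mathcal D(f,\ell)^2=\min_{h_1,h_2}\int_X\int_I\big(\ell(y-f(x))-\ell_*(y-f_*(x))-h_1(x)-h_2(y)\big)^2\,dy\,d\rho^{\rm te}_X(x).$$
Here $h_2$ absorbs the unknown weights and $h_1$ absorbs the normalization.

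**Theorem 4 (Lipschitz Stability).** *Let $|f_*|\le R$, let Assumption 4 hold, and let $\ell_*$ be any element of $\mathcal S(B)$.*

- *(i) There is a constant $C_0\ge1$ such that the following holds for $0<\epsilon\le a$. A family of models with $\mathcal D(f,\ell)\le\epsilon$ and $\|f-f_*\|\le a$, whose functions $f$ are at mutual distance at least $C_0\epsilon$, has at most $C_0(a/\epsilon)^2$ members.*
- *(ii) If $\Delta(\ell_*)\ge\Delta_0>0$, every model satisfies $\min_b\|f-f_*-b\|\le C\,\mathcal D(f,\ell)$.*
- *(iii) Suppose in addition that $\ell$ and $\ell_*$ are even, (3) holds, and $I$ is symmetric and contains $[-3R-1,3R+1]$. Then $\|f-f_*\|\le C\,\mathcal D(f,\ell)$.*

The theorem is global, and it needs no smoothness of $f$ or $f_*$. Identifiability arguments usually differentiate the log density in $x$ and $y$, and estimating those derivatives would cost a power of $n$. The proof in Appendix A.3 uses finite differences of a fixed size instead.

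Part (i) does not involve the curvature, and it is what keeps the lists short.

**Proposition 5 (Short Lists).** *Under Assumptions 1–5, if $\epsilon_n\le c$, then with probability at least $1-\delta$ the search does not stop early and every list $\mathcal C_t$ with $t\le R/2$ has these properties:*

- *(L1) Some $f\in\mathcal C_t$ has $\|f-f_*\|\le Ct$.*
- *(L2) For each $f\in\mathcal C_t$ there is $\ell\in\mathcal L$ with $\mathcal D(f,\ell)\le Ct$.*
- *(L3) For each $a\ge1$, at most $Ca^2$ members of $\mathcal C_t$ have $\|f-f_*\|\le at$.*

## 5 Correction with Test Data

For binary labels, an unweighted predictor can be corrected afterwards using only the class proportions (Saerens et al., 2002; Gogolashvili, 2022, Section 5.1). Proposition 5 is a counterpart for continuous labels: in effect, the test data have only two numbers left to determine.

Given $k\ge1$ labeled test points, let $\hat f_{\rm lab}$ minimize their squared error over $\mathcal C_t$. Here $t$ is the smallest scale of the search with $t\ge\sqrt{L_\delta/k}$. If there is no such scale, output $0$.

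Given $m\ge1$ unlabeled test inputs $x'_j$, pair the first $\min(m,N)$ of them with validation points $(x_j,y_j)$. Let $\hat f_{\rm unl}$ be obtained by minimizing the contrastive loss
$$\sum_j\log\Big(1+e^{\ell(y_j-f(x_j'))-\ell(y_j-f(x_j))}\Big)\tag{6}$$
over $f$ in the last list and $\ell\in\mathcal L$.

**Theorem 6 (Test Data Remove the Exceptions).** *Let Assumptions 1–5 hold. Each of the following holds with probability at least $1-\delta$.*

*(a) If $\mathbb Ee^{|\xi|/B}\le2$, then*
$$\|\hat f_{\rm lab}-f_*\|\le C\big(\epsilon_n+\sqrt{L_\delta/k}\big).$$

*(b) If $\Delta(\bar\ell_*)\ge\Delta_0>0$, then*
$$\min_b\|\hat f_{\rm unl}-f_*-b\|\le C\Big(\epsilon_n+\sqrt{(\log^2n+L_\delta)/m}\Big).$$

The constant in (a) does not depend on the curvature, so the bound is uniform near Gaussian noise. With Theorem 3, it identifies the minimax rate for $1\le k\le n$ as $n^{-r/(2r+s)}+k^{-1/2}$.

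By Proposition 1, the condition in (b) excludes no analytic density. The no-shift rate is reached once $m\ge n^{2r/(2r+s)}\log^2n$, which is $o(n)$.

## 6 Conclusion

With independent analytic noise, an unknown target shift does not slow down nonparametric regression. The training sample determines the test regression function at the no-shift rate up to at most two parameters. Only the intercept remains unless the noise is Gaussian or log-gamma.

The constants are large for short windows or small curvature, and the exponent in the running time is not practical. The tuning also uses the constants in the assumptions. Adaptive tuning, the sharp dependence on the curvature, and heteroscedastic noise remain open.

# Appendix

## A Auxiliary Results

**Proposition 7 (Bernstein Inequality; Pinelis, 1994).** *Let $Z_1,\dots,Z_N$ be i.i.d. in a separable Hilbert space, with $|Z_i|\le M$ and $\mathbb E|Z_i|^2\le\sigma^2$. With probability at least $1-\delta$, their average is within $C(ML_\delta/N+\sigma\sqrt{L_\delta/N})$ of its mean, for a universal $C$.*

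**Proposition 8 (Uniform Deviations).** *Let $\mathcal V$ be a class of functions with $|V|\le C$ and $\mathbb EV^2\le C\,\mathbb EV$. Suppose it has a $1/n$-net in the supremum norm of size $e^{C\log^2n}$. Let $\bar V$ be the average over $N'\le n$ i.i.d. points. With probability at least $1-\delta$, all $V\in\mathcal V$ satisfy*
$$|\bar V-\mathbb EV|\le\tfrac12\mathbb EV+C(\log^2n+L_\delta)/N'.$$

*Proof.* For fixed $V$, the scalar Bernstein inequality bounds the deviation by $\sqrt{Cz\,\mathbb EV/N'}+Cz/N'$ with probability $1-2e^{-z}$. This is at most $\frac12\mathbb EV+C'z/N'$. Take a union bound over the net. Passing to $\mathcal V$ costs $3/n$. ∎

**Proposition 9 (Polynomial Approximation).** *If $h$ is holomorphic and bounded by $C$ on a fixed complex neighborhood of a compact interval, then some polynomial of degree $d$ is within $C'e^{-cd}$ of $h$ in $C^4$ of that interval.*

*Proof.* The Chebyshev coefficients of $h$ decay geometrically (Trefethen, 2013, Theorem 8.1). By Markov's inequality for polynomials, the $j$-th Chebyshev polynomial has $C^4$ norm $O(j^8)$. Truncate the series. ∎

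**Proposition 10 (Exchange Likelihood).** *Let $\iota$ be a measure-preserving involution of a probability space $(\Omega,\mu)$. Let $p$ be a density with $c\le p\le C$, and put $O_*=\log(p/p\circ\iota)$. If $|O|\le C$ and $O\circ\iota=-O$, then $V=\log(1+e^{-O})-\log(1+e^{-O_*})$ satisfies*
$$\mathbb E_pV\asymp\|O-O_*\|_{L^2(\mu)}^2,\qquad \mathbb E_pV^2\le C\,\mathbb E_pV.$$

*Proof.* We have $2\,\mathbb E_p\log(1+e^{-O})=\int\big(p\log(1+e^{-O})+(p\circ\iota)\log(1+e^{O})\big)d\mu$. As a function of $O$, the integrand is minimized at $O_*$, and its second derivative lies between positive constants on bounded sets. Finally, $|V|\le|O-O_*|$. ∎

### A.1 Proof of Proposition 1: Analytic Noise

**Parts (a) and (b) of Assumption 5.** Part (a) is Cauchy's estimate on the compact set $J$.

For (b), the quotient $[\ell_*(\cdot-u)-\ell_*(\cdot-v)]_{I_0}/|u-v|$ extends continuously to $[-R,R]^2$, with value $[\ell_*'(\cdot-u)]_{I_0}$ on the diagonal. If it had a zero, analytic continuation would give $g(\cdot+t)=bg$ on $\mathbb R$ for some $t\neq0$ and $b>0$. Integrating gives $b=1$, but a density cannot be periodic. So the minimum is positive.

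The same argument applied to $\ell_*'$ proves (3), because a zero would make $\ell_*''$ periodic. Constant functions count as periodic.

**Part (c).** We claim that the numerators in (2), with $\varphi$ ranging over all polynomials, are dense in $C^1[-R,R]$. Otherwise, by Hahn–Banach, a nonzero compactly supported distribution $\tau$ annihilates them. The real analytic function $\tau*g$ is then orthogonal to all polynomials for the measure $q^{-1}\rho^{\rm tr}_Y$ on $I$, whose support is $I$. So it vanishes on $I$, and hence on $\mathbb R$. Taking Fourier transforms gives $\hat\tau\hat g=0$. Since $\hat g\ne0$ near the origin and $\hat\tau$ is entire, $\tau=0$, a contradiction.

Now approximate $u$ times the denominator of (2). This gives a polynomial with $F_\varphi'>1/2$ on $[-R,R]$. Perturb its coefficients to rationals and clear denominators.

**Curvature.** If $\Delta(\ell_*)=0$, then $\alpha\ell_*''+\beta\ell_*'''=0$ on $\mathbb R$ for some $(\alpha,\beta)\neq0$. Since $\ell_*$ is not affine, $\ell_*''(z)$ is a multiple of $e^{\gamma z}$. If $\gamma=0$, the noise is Gaussian. If $\gamma\ne0$, integrability forces
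$$g(z)\propto\exp(a\gamma z-be^{\gamma z}),\qquad a,b>0,\tag{7}$$
which is the log-gamma density. Conversely, both families have zero curvature.

If $\Delta(\bar\ell_*)=0$, then $\ell_*'$ is a multiple of an exponential. So $\ell_*$ is affine or has a finite limit at one end of the line. Neither is possible for a density. ∎

### A.2 Proof of Theorem 3: Minimax Lower Bounds

**The kernel.** Let $X=\mathbb R/\mathbb Z$ and $K(x,x')=c\sum_{j\in\mathbb Z}(1+|j|)^{-1/s}e^{2\pi ij(x-x')}$. For the uniform marginal, Assumption 2 holds, and Assumption 1 describes a ball in the Sobolev space $H^{r/s}$.

If the marginal is multiplied by a function bounded above and below, then $T$ changes by at most constant factors in the operator order. So does $T^{2r-1}$, by the Löwner–Heinz inequality. Hence Assumptions 1 and 2 persist up to constants.

Fix a smooth $f_0$ that vanishes on $[0,1/4]$ and has range $[-1,1]$.

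**The noise in (a) and (b).** Take logistic noise, for which $-1/2\le\ell_*''<0$. Strict concavity gives Assumption 5(b). It also gives 5(c) with $\varphi(y)=y$. Indeed, under the law defining (2),
$$F_\varphi'(u)=\operatorname{Cov}\big(y,-\ell_*'(y-u)\big)\ge\min\nolimits_J|\ell_*''|\cdot\operatorname{Var}(y).$$
The curvature is positive by Proposition 1.

**Part (a).** Take uniform inputs and no shift. Let $\chi\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $M=\lceil8n^{s/(2r+s)}\rceil$ and $\sigma\in\{0,1\}^M$ put
$$f_\sigma(x)=f_0(x)+c_0M^{-r/s}\sum_{j=0}^{M-1}\sigma_j\,\chi(4Mx-j).$$
These functions are bounded in $H^{r/s}$, by interpolation between integer orders. For small $c_0$ they satisfy Assumption 4 with a common $\omega$, supplied by $f_0$ on $[1/4,1]$.

The Varshamov–Gilbert lemma selects at least $2^{M/8}$ of them at mutual distance at least $cc_0M^{-r/s}$. Their differences have mean zero, so the same holds modulo constants. The Kullback–Leibler divergences between the laws of the $n+k$ observations are at most $Cc_0^2nM^{-2r/s}\le Cc_0^2M$. For small $c_0$, Theorem 2.5 of Tsybakov (2009) gives (a).

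**Part (b).** Let $\rho_0$ have uniform inputs and regression function $f_0$, and let $\rho_t\propto e^{ty}\rho_0$. Since $e^{ty}=e^{tf_0(x)}e^{t\xi}$, the noise remains independent of the input under $\rho_t$. The regression function becomes $f_0+\mu(t)$, where $\mu(0)=0$ and $\mu'(0)=\operatorname{Var}\xi>0$. The log density of the recentered noise has second derivative $\ell_*''(\cdot+\mu(t))$. So all the assumptions hold uniformly for small $t$.

The law $\rho_0$ is a target shift of every $\rho_t$. Use it as the training law in all these problems. The divergence between the test samples from $\rho_0$ and $\rho_t$ is at most $Ckt^2$. Le Cam's two-point bound with $t=c(k+1)^{-1/2}$ gives (b).

**Part (c).** Let $\rho_0$ be as above with the given noise, and let $\rho_1\propto\eta(y)\rho_0$. Use $\rho_0$ as the training law for both.

For $N(0,\sigma^2)$ noise take $\eta(y)=e^{-y^2/(2\sigma^2)}$. Under $\rho_1$ we get $y\mid x\sim N(f_0(x)/2,\sigma^2/2)$.

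For the density (7) take $\eta(y)=\exp(-be^{\gamma y})$. The conditional density under $\rho_1$ is $g(y-f_1(x))$, where $e^{-\gamma f_1}=e^{-\gamma f_0}+1$.

In both cases the noise is independent of the input, and the input density is bounded above and below. The new regression function is smooth and differs from $f_0$ by a nonconstant function. ∎

### A.3 Proof of Theorem 4: Lipschitz Stability

Write $\nabla_ah=h(\cdot-a)-h$. These operators commute and annihilate constants.

**Lemma 11 (Three Points).** *Let $\ell,\tilde\ell\in\mathcal S(B)$ and $u_i,v_i\in[-R,R]$ for $i=0,1,2$. For $i=1,2$ put $a_i=u_i-u_0$, $b_i=v_i-v_0$ and $z_i=b_i-a_i$, and suppose*
$$[\nabla_{b_i}\tilde\ell(\cdot-v_0)-\nabla_{a_i}\ell(\cdot-u_0)]_I\le\eta .$$
*Let $A\ge1$, and suppose $|a_i|,|b_i|\le A\theta$ and $|a_1|\ge\theta/A$. The following hold for $0<\theta\le c$, with constants that also depend on $A$.*

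- *(a) $|z_2|\le C(|z_1|+\eta/\theta)$.*
- *(b) If also $|a_2|,|a_1-a_2|,|b_1|\ge\theta/A$ and $\Delta(\ell)\ge\Delta_0$, then $|z_1|+|z_2|\le C\eta/\theta^2$.*

*Proof.* Assume $A\theta\le\min(1,|I|/4)$. Then for $y\in I_0$, all arguments of $\ell$ and $\tilde\ell$ below lie in $J$. Put $h=\ell(\cdot-u_0)$, $\tilde h=\tilde\ell(\cdot-v_0)$ and $|z|=|z_1|+|z_2|$.

On $I$ we have $\nabla_{b_i}\tilde h=\nabla_{a_i}h+\text{const}+E_i$ with $\|E_i\|_{L^2(I)}\le\eta$. Apply $\nabla_{b_2}$ to the first identity and $\nabla_{b_1}$ to the second, and subtract. The function $\tilde h$ cancels, and so do the constants. Hence
$$H:=\nabla_{b_2}\nabla_{a_1}h-\nabla_{b_1}\nabla_{a_2}h\qquad\text{satisfies}\qquad\|H\|_{L^2(I_0)}\le4\eta.\tag{8}$$

Now use $\nabla_a\nabla_bh(y)=\int_0^a\int_0^bh''(y-\sigma-\sigma')\,d\sigma'd\sigma$. Expand $h''(y-\sigma)=h''(y)-\sigma h'''(y)+e_y(\sigma)$, where $|e_y(\sigma)|\le B\sigma^2/2$. This gives
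$$H=\alpha h''-\tfrac12\beta h'''+H_0,\tag{9}$$
where $\alpha=a_1b_2-a_2b_1$ and $\beta=a_1b_2(a_1+b_2)-a_2b_1(a_2+b_1)$. In terms of the $z_i$,
$$\alpha=a_1z_2-a_2z_1,\qquad \beta=a_2b_1(z_2-z_1)+\alpha(a_1+b_2).\tag{10}$$
Since $e_y(\sigma+\sigma')$ is symmetric in $\sigma$ and $\sigma'$, the remainder is
$$H_0(y)=\Big(\int_0^{a_1}\!\!\int_{a_2}^{b_2}-\int_0^{a_2}\!\!\int_{a_1}^{b_1}\Big)e_y(\sigma+\sigma')\,d\sigma'd\sigma .$$
Thus $|H_0|\le C\theta^3|z|$.

(a) Letting $v\to u_0$ in the inequality of Assumption 5(b) gives $[h']_{I_0}\ge1/B$. By Poincaré's inequality, $\|h''\|_{L^2(I_0)}\ge c$. By (10), $|\beta|\le C\theta^2|z|$. So (8) and (9) give
$$\theta|z_2|/A-A\theta|z_1|\le|\alpha|\le C\eta+C\theta^2|z|.$$
For small $\theta$, the term $C\theta^2|z_2|$ is absorbed on the left.

(b) The second identity in (10) gives $|z_2-z_1|\le C\theta^{-2}(|\alpha|+|\beta|)$. The first reads $(a_1-a_2)z_1=\alpha-a_1(z_2-z_1)$. Hence $|z|\le C\theta^{-2}(|\alpha|+|\beta|)$.

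The curvature bound, (8) and (9) give $|\alpha|+|\beta|\le C(\eta+\theta^3|z|)$. Therefore $|z|\le C\eta/\theta^2+C\theta|z|$, and the last term is absorbed for small $\theta$. ∎

We now prove the theorem.

**Step 1: Comparing increments.** For a model $(f,\ell)$, take bounded minimizers $h_1,h_2$ in the definition of $\mathcal D$; they are given by the marginal averages. Put
$$e_{f,\ell}(x)=\|\ell(\cdot-f(x))-\ell_*(\cdot-f_*(x))-h_1(x)-h_2\|_{L^2(I)},$$
so that $\|e_{f,\ell}\|=\mathcal D(f,\ell)$. Subtracting the expressions at $x$ and $x'$ removes $h_2$. For every element of $\mathcal S(B)$, the quantity $[\ell(\cdot-u)-\ell(\cdot-v)]_{I_0}$ lies between $|u-v|/B$ and $B|I_0|^{1/2}|u-v|$. So for some $C_*\ge1$,
$$|f(x)-f(x')|\le C_*\big(|f_*(x)-f_*(x')|+e_{f,\ell}(x)+e_{f,\ell}(x')\big),\tag{11}$$
and the same holds with the increments of $f$ and $f_*$ exchanged.

Put $A=11C_*$. Fix a constant $\theta\le1/(5B)$ small enough for Lemma 11. In part (i) we use only Lemma 11(a), so there $\theta$ does not depend on any curvature. Divide $U$ into $M=\lfloor|U|/\theta\rfloor\ge5$ consecutive equal intervals $U_1,\dots,U_M$. Their length is between $\theta$ and $2\theta$. Each set $X_i=f_*^{-1}(U_i)$ has mass at least $\omega(\theta)$.

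**Step 2: Two inputs control all the others.** Take two models $(f,\ell)$ and $(\tilde f,\tilde\ell)$. Put $\zeta=\tilde f-f$ and $e=e_{f,\ell}+e_{\tilde f,\tilde\ell}$. Choose any $x_1\in X_1$ and $x_3\in X_3$, and put $e_0=\|e\|+e(x_1)+e(x_3)$. We claim that for almost every $x$,
$$|\zeta(x)-\zeta(x_1)|\le C\big(|\zeta(x_3)-\zeta(x_1)|+e_0+e(x)\big).\tag{12}$$

For odd $i\ge5$ choose $x_i\in X_i$ with $e(x_i)\le\|e\|/\sqrt{\omega(\theta)}$. Call $x$ *good* if $e(x)\le\theta/(4C_*)$. If $x$ or some $x_i$ is not good, then $e_0+e(x)\ge c$, and (12) follows from $|\zeta|\le2R$. So assume they are all good.

Let $i$ be odd with $i+2\le M$, and let $x\in X_j$ with $i\le j\le\min(i+4,M)$. The values of $f_*$ at $x_i,x_{i+2},x$ are within $10\theta$ of one another, and the first two differ by at least $\theta$. By (11), the increments of $f$ and $\tilde f$ among these points are at most $A\theta$. Those between $x_i$ and $x_{i+2}$ are at least $\theta/(2C_*)$.

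Apply Lemma 11(a) to the values of $f$ and $\tilde f$ at $(x_i,x_{i+2},x)$, with $\eta=e(x_i)+e(x_{i+2})+e(x)$. It gives
$$|\zeta(x)-\zeta(x_i)|\le C\big(|\zeta(x_{i+2})-\zeta(x_i)|+e_0+e(x)\big).$$
Taking $x=x_{i+4}$ and inducting on $i$ proves (12) at all the $x_i$, since $M\le2R/\theta$. The last display then proves it for almost every $x$.

**Step 3: Part (i).** It suffices to consider a finite family. Average over it the functions
$$\epsilon^{-2}e_{f,\ell}(x)^2+a^{-2}(f(x)-f_*(x))^2.$$
The average has integral at most $2$. So it is at most $2/\omega(\theta)$ at some $x_1\in X_1$ and some $x_3\in X_3$. By Markov's inequality, at least half of the models satisfy $e_{f,\ell}\le C\epsilon$ and $|f-f_*|\le Ca$ at both points.

For any two of these models, (12) gives
$$\|\zeta\|\le C_1\big(|\zeta(x_1)|+|\zeta(x_3)|+\epsilon\big).$$
If $C_0\ge2C_1$, then $|\zeta(x_1)|+|\zeta(x_3)|\ge\epsilon$. The points $(f(x_1),f(x_3))$ are thus $\epsilon$-separated in the $\ell^1$ norm and lie in a square of side $Ca$. There are at most $C(a/\epsilon)^2$ of them.

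**Step 4: Part (ii).** Use Step 2 with first model $(f_*,\ell_*)$ and second model $(f,\ell)$, and write $\mathcal D=\mathcal D(f,\ell)$. Choose $x_i\in X_i$ with $e(x_i)\le\mathcal D/\sqrt{\omega(\theta)}$ for $i=1,3,5$. If one of them is not good, then $\mathcal D\ge c$, and both (ii) and (iii) are trivial. Otherwise Lemma 11(b) applies to these three points. Together with (12) it gives
$$|\zeta(x_3)-\zeta(x_1)|\le C\mathcal D,\qquad\|\zeta-\zeta(x_1)\|\le C\mathcal D.\tag{13}$$

**Step 5: Part (iii).** By (13), it suffices to bound $t=\zeta(x_1)+\zeta(x_3)$, which lies in $[-4R,4R]$. Let $u,u'$ and $v,v'$ be the values of $f_*$ and $f$ at $x_1,x_3$. Put
$$G(y)=\ell_*(y-u')-\ell_*(y-u),\qquad\tilde G(y)=\ell(y-v')-\ell(y-v).$$
Then $[\tilde G-G]_I\le C\mathcal D$.

For $|z|\le1$, both $y=(u+u')/2+z$ and $y^\dagger=v+v'-y$ lie in $I$. Evenness gives $\tilde G(y)+\tilde G(y^\dagger)=0$ and $G(y^\dagger)=-G(y-t)$. So, as a function of $z$, $G(y)-G(y-t)$ is within $C\mathcal D$ of a constant in $L^2(-1,1)$.

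On the other hand, $G(y)=-\int_u^{u'}\ell_*'(y-\sigma)\,d\sigma$ and $|\ell_*'''|\le B$. Hence
$$G(y)-G(y-t)=-(u'-u)\big(\ell_*'(z)-\ell_*'(z-t)\big)+O(B\theta^2|t|).$$
By (3), $\theta\Delta_0|t|\le C\mathcal D+O(B\theta^2|t|)$, with a universal constant in the last term. Choosing $\theta$ small enough in Step 1 gives $|t|\le C\mathcal D$. ∎

### A.4 Proof of Proposition 5: Short Lists

We use a bounded number of events, each with failure probability a fixed fraction of $\delta$. The constants $c,C$ in Steps 1–5 do not depend on $\kappa$. Since $s>0$, we have $(\log^2n+L_\delta)/n\le C\epsilon_n^2$.

**Step 1: The sample and the approximants.** By Hoeffding's inequality, at least $3N$ labels fall in $I$ with probability $1-e^{-cn}$. Condition on this event. Put $\pi=\rho^{\rm tr}_Y(\cdot\mid I)$, which is at least $1/B$ times Lebesgue measure on $I$. The retained points are i.i.d. with density
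$$p(x,y)=g(y-f_*(x))/q(y)\in[e^{-2B},e^{2B}]\tag{14}$$
with respect to $\rho^{\rm te}_X\otimes\pi$.

By Assumption 5(a), $\ell_*$ extends to a bounded holomorphic function on a fixed complex neighborhood of $J$. On a smaller fixed neighborhood, $|\operatorname{Im}\ell_*|\le1$, so $\operatorname{Re}e^{\ell_*}\ge c$. By (2), $F_*$ is therefore bounded and holomorphic on a fixed neighborhood of $[-R,R]$.

Take $A_0$ large enough that $\|F_*\|_{H^2}\le A_0-1$ and that Proposition 9 gives $F^\circ,\ell^\circ\in\Pi_d$ within $1/n$ of $F_*,\ell_*$ in $C^4$. For large $n$, $F^\circ\in\mathcal F$ and $\ell^\circ\in\mathcal L$. In the symmetric case, take the even part of $\ell^\circ$.

By the choice of $\gamma_0$, every $\ell\in\mathcal L$ satisfies Assumption 5(b) with $2B$ in place of $B$. Hence $\mathcal L\cup\{\ell_*\}\subset\mathcal S(25B^5)$. We apply Theorem 4 to this class.

**Step 2: Regression through a link.** We show that, with high probability and simultaneously for all $F\in\mathcal F$,
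$$\|f_{\varphi_*,F}-f_*\|\le C\big(\|(F-F_*)\circ f_*\|+\epsilon_n\big).\tag{15}$$
Let $\|\cdot\|_N$ be the empirical norm of the fitting sample. Put $k_x=(T+\lambda)^{-1/2}K_x$. Then $\|k_x\|_{\mathcal H}^2\le1/\lambda$ and, by (14), $\mathbb E\|k_x\|^2_{\mathcal H}\le e^{2B}\mathcal N(\lambda)$.

Apply Proposition 7 to $k_x\otimes k_x$ in the Hilbert–Schmidt norm. Since $n\lambda^{1+s}\ge A_0L_\delta$, the deviation is at most $e^{-2B}/2$ when $A_0$ is large. This fixes $A_0$. With (14) we get, for all $h\in\mathcal H$,
$$\|(T+\lambda)^{1/2}h\|_{\mathcal H}^2\le2e^{2B}\,\|h\|_\lambda^2,\qquad\text{where }\ \|h\|_\lambda^2:=\|h\|_N^2+\lambda\|h\|_{\mathcal H}^2.\tag{16}$$

The residuals $\nu_i=\varphi_*(y_i)-F_*(f_*(x_i))$ are bounded and centered given $x_i$. Proposition 7 gives
$$\Big\|\frac1N\sum_i\nu_ik_{x_i}\Big\|_{\mathcal H}\le C\Big(\frac{L_\delta}{n\sqrt\lambda}+\sqrt{\frac{L_\delta}{n\lambda^s}}\Big)\le C\lambda^r.$$
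Assumption 1 gives $\lambda\|(T+\lambda)^{-1/2}f_*\|_{\mathcal H}\le R\lambda^r$.

Let $f$ be the unclipped minimizer of (4), and put $h=f-f_*$. Pairing the first-order condition with $h$ yields
$$\frac1N\sum_i\big(F(f(x_i))-F(f_*(x_i))\big)h(x_i)+\lambda\|h\|^2_{\mathcal H}
=\frac1N\sum_i\big((F_*-F)(f_*(x_i))+\nu_i\big)h(x_i)-\lambda\langle f_*,h\rangle_{\mathcal H}.$$
The left side is at least $\|h\|_\lambda^2/(2B)$. By (16) and the two bounds after it, the right side is at most $C(\|(F-F_*)\circ f_*\|_N+\lambda^r)\|h\|_\lambda$. Using (16) once more,
$$\|h\|\le C\big(\|(F-F_*)\circ f_*\|_N+\epsilon_n\big).$$

The set $\mathcal F$ is bounded in a space of dimension $d+1$, so it has an $n^{-3}$-net of size $e^{C\log^2n}$ in the supremum norm. Proposition 8, applied to the squares of $(F-F_*)\circ f_*$, and (14) replace the empirical norm by $\|\cdot\|$. Clipping does not increase the error, so (15) follows.

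**Step 3: The validation sample.** Condition on the fitting sample. Let $\mathcal G$ consist of $0$, $f_*$ and all the $f_{\varphi,F}$. Subtracting two first-order conditions and using monotonicity gives
$$\|f_{\varphi,F}-f_{\varphi,\tilde F}\|_\infty\le\lambda^{-1}\|F-\tilde F\|_\infty,$$
and $\lambda^{-1}\le n$. So $\mathcal G$, like $\mathcal F$ and $\mathcal L$, has an $n^{-2}$-net of size $e^{C\log^2n}$. We apply Proposition 8 three times.

First, let $h$ be a difference of two functions of the form $f$ or $F\circ f$, with $f\in\mathcal G$ and $F\in\mathcal F\cup\{F_*\}$. Taking $V=h^2$ gives
$$\|h\|_{\rm val}\le C(\|h\|+\epsilon_n),\qquad\|h\|\le C(\|h\|_{\rm val}+\epsilon_n).\tag{17}$$

Second, let $V$ be the excess squared loss of $F\circ f$ over $F_*\circ f_*$ in predicting $\varphi_*(y)$. Then $\mathbb EV\asymp\|F\circ f-F_*\circ f_*\|^2$. Comparing with $F^\circ$, the least-squares link $\hat F$ for $(f,\varphi_*)$ satisfies
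$$\|\hat F\circ f-F_*\circ f_*\|\le C(\|f-f_*\|+\epsilon_n).\tag{18}$$

Third, let $V$ be the excess logistic loss of $O_{f,\ell}$. Use Proposition 10 with $\mu=(\rho^{\rm te}_X\otimes\pi)^{\otimes2}$ and the involution that exchanges the labels. Put $\Xi(x,y)=\ell(y-f(x))-\ell_*(y-f_*(x))$. Subtracting $h_1(x)+h_2(y)$ from $\Xi$ does not change $O_{f,\ell}-O_{f_*,\ell_*}$. Once $\Xi$ is centered in each variable, the four terms of this difference are orthogonal. Hence
$$\mathbb EV\asymp\min_{h_1,h_2}\|\Xi-h_1-h_2\|^2_{L^2(\rho^{\rm te}_X\otimes\pi)}.$$
This minimum is at least $\mathcal D(f,\ell)^2/B$. For $\ell=\ell^\circ$ it is at most $C(\|f-f_*\|^2+n^{-2})$.

Let $S_*$ be the empirical loss of $(f_*,\ell_*)$, and let $\ell_f$ attain $S(f)$. For all $f\in\mathcal G$ we obtain
$$c\,\mathcal D(f,\ell_f)^2-C\epsilon_n^2\le S(f)-S_*\le C(\|f-f_*\|^2+\epsilon_n^2).\tag{19}$$

**Step 4: Induction over scales.** We show that some $f\in\mathcal C_t$ has $\|f-f_*\|_{\rm val}\le2t$. By (17), this implies (L1). It holds for $t=R$. Suppose $f\in\mathcal C_{2t}$ has $\|f-f_*\|_{\rm val}\le4t$, and recall that $\epsilon_n\le\kappa^2t$.

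*Expansion.* By (17) and (18), the link $\hat F$ for $(f,\varphi_*)$ satisfies $\|(\hat F-F^\circ)\circ f\|_{\rm val}\le Ct$. So $|\hat F-F^\circ|_{f,t}\le A_1-1$ for a constant $A_1$, which we now fix.

Some lattice point $F$ has $|F-F^\circ|_{f,t}\le\kappa^2$, and it lies within $A_1$ of $\hat F$. Since $H^2$ embeds in $C^1$, we have $\|F-F^\circ\|_{C^1}\le C\kappa^2$. So $F\in\mathcal F$ for small $\kappa$. Moreover,
$$\|(F-F^\circ)\circ f_*\|_{\rm val}\le\|(F-F^\circ)\circ f\|_{\rm val}+C\kappa^2\|f-f_*\|_{\rm val}\le C\kappa^2t.$$
By (17) and (15), the candidate $f^+=f_{\varphi_*,F}$ has $\|f^+-f_*\|\le C\kappa^2t$.

*Pruning.* By (19), $S(f^+)\le S_*+C\kappa^4t^2$, and every score is at least $S_*-C\kappa^4t^2$. So $f^+$ survives when $\kappa$ is small. Every survivor $\tilde f$ has $S(\tilde f)\le S_*+2\kappa^2t^2$. Hence
$$\mathcal D(\tilde f,\ell_{\tilde f})\le C\kappa t,\tag{20}$$
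which gives (L2).

*Thinning.* Some member of $\mathcal C_t$ is within $t$ of $f^+$ in $\|\cdot\|_{\rm val}$. Also $\|f^+-f_*\|_{\rm val}\le C\kappa^2t\le t$. This closes the induction.

**Step 5: Size of the lists.** By (17), for small $\kappa$, distinct members of $\mathcal C_t$ are at $\|\cdot\|$-distance at least $c_1t$, where $c_1\le1$. Put $\epsilon=c_1t/C_0$. Fix $\kappa$ so small that the bound in (20) is at most $\epsilon$. Theorem 4(i) then gives (L3). In particular $|\mathcal C_t|\le C(2R/t)^2\le Cn\le n^2$ for large $n$, so the search does not stop early. ∎

### A.5 Proofs of Theorems 2 and 6

All estimators are bounded by $R$, so we may assume that each claimed rate is at most a small constant. The last scale then satisfies $t\le2\epsilon_n/\kappa^2$.

**Theorem 2.** The error bounds follow from (L2) and Theorem 4(ii) and (iii).

For the cost, there are $O(\log n)$ scales and at most $n^2$ functions per list. The unit ball of $\mathbb R^{d+1}$ has volume at most $(5/\sqrt{d+1})^{d+1}$. Comparing volumes, each expansion visits at most $(5(A_1+1)/\kappa^2)^{d+1}\le n^C$ lattice points, and they can be enumerated coordinate by coordinate.

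Each point needs a membership test for $\mathcal F$, which is a norm computation and a univariate polynomial inequality. It also needs one program (4), which has $N$ variables by the representer theorem, and $Q$ convex programs for the score. ∎

**Theorem 6(a).** The chosen scale satisfies $t\le C(\epsilon_n+\sqrt{L_\delta/k})$ and $kt^2\ge L_\delta$. Condition on the training data.

For $f\in\mathcal C_t$, the excess test loss is $V_f=(f-f_*)^2-2\xi(f-f_*)$. It has mean $D_f^2:=\|f-f_*\|^2$, and $\mathbb E|V_f|^j\le C^jj!\,D_f^2$ for $j\ge2$. For $a\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(|\bar V_f-D_f^2|>\tfrac12\max(D_f,at)^2\Big)\le2e^{-ck\max(D_f,at)^2}.$$
Group the list into dyadic shells according to $D_f$, and use (L3). These probabilities sum to at most $C\sum_{j\ge0}4^ja^2e^{-c4^ja^2L_\delta}$, which is at most $\delta/2$ for a large constant $a$.

Outside these events, compare $\hat f_{\rm lab}$ with the function in (L1). This gives $\|\hat f_{\rm lab}-f_*\|\le Ct$. ∎

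**Theorem 6(b).** A triple $(x_j,y_j,x_j')$ has density $p(x,y)$ with respect to $\rho^{\rm te}_X\otimes\pi\otimes\rho^{\rm te}_X$. Apply Proposition 10 with the involution that exchanges $x$ and $x'$. With $\Xi$ as in Appendix A.4, the mean excess loss in (6) is comparable to $\min_{h_2}\|\Xi-h_2(y)\|^2_{L^2(\rho^{\rm te}_X\otimes\pi)}$.

Apply Proposition 8 over $\mathcal G\times\mathcal L$. Compare the minimizer $(f,\ell)$ of (6) with the function in (L1) paired with $\ell^\circ$. For some $h_2$ we get
$$\|\Xi-h_2\|_{L^2(\rho^{\rm te}_X\otimes dy|_I)}\le C\epsilon',\qquad\epsilon':=\epsilon_n+\sqrt{(\log^2n+L_\delta)/m}.$$

Integrate in $y$ from the left end of $I$. This operation has norm at most $|I|$ on $L^2(I)$, and the constant of integration depends only on $x$. So $\bar\ell(y-f(x))-\bar\ell_*(y-f_*(x))$ is within $C\epsilon'$ of a function of $x$ plus a function of $y$.

It remains to check that $\bar\ell$ and $\bar\ell_*$ lie in $\mathcal S(C)$. Their $C^4$ norms are bounded. For $u\ne v$, the function $h=(\bar\ell(\cdot-u)-\bar\ell(\cdot-v))/(u-v)$ has $[h']_{I_0}\ge c$ and $|h''|\le C$. So $|h'|\ge c'$, with constant sign, on a subinterval of $I_0$ of length $c'$. Hence $[h]_{I_0}\ge c''$. The same argument applies to $\bar\ell_*$.

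Theorem 4(ii), with $\bar\ell_*$ in place of $\ell_*$, now gives $\min_b\|f-f_*-b\|\le C\epsilon'$. ∎
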